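# Dual convergence of the logarithmic proximal point method for nonsmooth convex programs with strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the Bregman proximal point method for minimizing a closed convex function over the non-negative orthant or the semidefinite cone. For the logarithmic barrier, we prove that the primal sequence and the unaveraged dual sequence both converge whenever the problem has a strictly feasible point and a strictly complementary solution. The step sizes need only have a divergent sum, and no smoothness, analyticity, uniqueness or boundedness is assumed. The dual limit is the analytic center of the dual optimal set. This gives last-iterate convergence of the objective and constraint values in the associated multiplier method, for strictly complementary convex programs with bounded solution sets. Strict complementarity cannot be omitted, and the choice of barrier is essential. For the entropy, and for every barrier of power type whose exponent differs from that of the logarithm, we construct a strictly complementary problem in at most three variables whose dual sequence has an infeasible cluster point.

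## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex, and consider the problem

$$\min\{f(x):x\ge 0\}.\tag{1}$$

Any further constraints, such as $Ax=b$, are included in $f$. Given a barrier $\varphi$ for the orthant, with Bregman distance $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\nabla\varphi(y)^{\mathrm T}(x-y)$, the proximal point method computes

$$x^{k+1}=\arg\min_x\{f(x)+\lambda_kD_\varphi(x,x^k)\},\qquad s^k=\lambda_k\big(\nabla\varphi(x^k)-\nabla\varphi(x^{k+1})\big).\tag{2}$$

Here $x^0>0$, $\lambda_k>0$ and $\sum_k\lambda_k^{-1}=+\infty$. The dual iterate $s^k$ is a subgradient of $f$ at $x^{k+1}$, but nothing in (2) forces it to be non-negative.

The sequence $\{s^k\}$ matters most when (1) is the Lagrangian dual of a convex program. Then (2) is a multiplier method with a smooth penalty, and $-s^k$ is the vector of constraint values at its $k$-th iterate; see Eckstein [4] and Kiwiel [5]. In this application $f$ is generally not differentiable, even if the program has smooth data.

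The basic theory of (2) was developed in [2–5]. On the dual side, the general results concern weighted averages of the iterates; see Tseng and Bertsekas [6], Kiwiel [5] and, for related distances, Polyak and Teboulle [7]. Iusem and Monteiro [8] identified the limit of the averages for linearly constrained problems.

Cruz Neto, Ferreira, Iusem and Monteiro [1] proved that $\{s^k\}$ itself converges in linear programming. Their barriers are indexed by an exponent $\gamma\in(0,1)$ and include

1. $\sum_j(x_j^{\alpha}-x_j^{\beta})$, with $\alpha\ge1>\beta>0$, for which $\gamma<1/2$;
2. $-\sum_j\log x_j$, for which $\gamma=1/2$;
3. $\sum_jx_j^{-\alpha}$, with $\alpha>0$, for which $\gamma>1/2$.

They presented this as a step towards the non-linear case. Their proof uses the fact that the iterates lie on a central path, which is no longer true for non-linear $f$.

For the logarithm there is also a difficulty on the primal side. The distance $D_\varphi(x^*,x^k)$ is infinite when the solution $x^*$ lies on the boundary, so the usual Fejér argument is unavailable. Guarantees for the objective values are studied in Auslender and Teboulle [9] and De Marchi, Malitsky and Taylor [10]. Laude [11] gives iterate convergence when an interior solution exists, and ergodic and subsequential results without that assumption. Chen, Fan and So [12] prove convergence of bounded primal sequences under additional hypotheses on the objective and the kernel.

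Our aim is to treat arbitrary closed convex $f$. We prove the following results.

- **Convergence for the logarithm.** If (1) has a strictly feasible point and a strictly complementary solution, then $\{x^k\}$ converges to a solution and $\{s^k\}$ converges to the analytic center of the dual optimal set. The same holds on the semidefinite cone with $\varphi=-\log\det$ (Theorems 3.6 and 4.1).
- **Failure for the other exponents.** For every barrier $\sum_j\phi(x_j)$ in the class of [1] with $\gamma\ne1/2$, and for every such barrier in the entropic class of [1], the dual sequence can have an infeasible cluster point under these same assumptions (Theorem 5.1).
- **Need for strict complementarity.** Without it, this failure also occurs for the logarithm (Theorem 5.1).

All the counterexamples use $\lambda_k\equiv1$. Thus the three families above all give dual convergence in linear programming, but only the logarithm does so on all strictly complementary convex problems. To our knowledge, neither the convergence theorem nor this distinction has appeared before. The theorem is a proximal counterpart of the convergence of the logarithmic central path under strict complementarity; see McLinden [13] and Monteiro and Zhou [14].

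The proof modifies the standard potential, which is the sum of the scaled objective gap and the Bregman distance to a solution [3, 15]. We replace the infinite part of that distance by a logarithmic term in the averaged multipliers. The resulting quantity decreases for every step size. Its decrease controls the dual iterates in mean square, and a monotonicity property of their local norms turns this into control of every iterate.

Section 2 gives the assumptions. Section 3 introduces the potential and treats the primal and averaged sequences. Section 4 proves dual convergence and applies it to multiplier methods. Section 5 contains the counterexamples, the longest of which is verified in the Appendix. Section 6 has some final remarks.

### 1.1 Notation

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, with the trace inner product $\langle\cdot,\cdot\rangle$, the Frobenius norm $\|\cdot\|$ and the semidefinite order $\succeq$. For a partition $(B,N)$ of $\{1,\dots,n\}$, the diagonal blocks of $M\in\mathbb S^n$ are $M_B$ and $M_N$, and the other blocks are $M_{BN}$ and $M_{NB}$. An empty block has determinant $1$. The conjugate of $f$ is $f^*$. Standard facts of convex analysis are taken from [16].

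## 2. Preliminaries

In Sections 2–4, $f$ is a closed proper convex function on $\mathbb S^n$. We consider the primal and dual problems

$$\min\{f(X):X\succeq0\},\qquad \min\{f^*(S):S\succeq0\},\tag{3}$$

with solution sets $\mathcal X^*$ and $\mathcal S^*$. We make two assumptions.

**(A1)** $\operatorname{dom}f$ contains a positive definite matrix.

**(A2)** There are $\hat X,\hat S\succeq0$ such that $\hat S\in\partial f(\hat X)$, $\langle\hat X,\hat S\rangle=0$ and $\hat X+\hat S\succ0$.

Put $\bar f=f(\hat X)$. By Fenchel's inequality, $\hat X\in\mathcal X^*$ and $\hat S\in\mathcal S^*$, the dual optimal value is $-\bar f$, and

$$f(X)-\bar f\ge\langle S,X\rangle\qquad\text{for all }X\in\mathbb S^n,\ S\in\mathcal S^*.\tag{4}$$

Choose an orthonormal basis in which the ranges of $\hat X$ and $\hat S$ are complementary coordinate subspaces, indexed by $B$ and $N$. Let $r=|N|$. By (4), every primal solution vanishes outside its $B$ block, and every dual solution vanishes outside its $N$ block.

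The *analytic center* $S^c$ is the maximizer of $\log\det S_N$ over $\mathcal S^*$. It is unique by strict concavity, and its existence will follow from Proposition 3.5.

Take $\varphi=-\log\det$ and any $X^0\succ0$. The function $D_\varphi(\cdot,X^k)$ has compact level sets in the positive definite cone, on which $f\ge\bar f$. Hence (A1) makes the iteration well defined. With $U^k=(X^k)^{-1}$ and $\tau_k=1/\lambda_k$, it is characterized by

$$U^{k+1}=U^k+\tau_kS^k,\qquad S^k\in\partial f(X^{k+1}).\tag{5}$$

Problem (1) is the special case with objective $X\mapsto f(X_{11},\dots,X_{nn})$ and a diagonal starting point. In that case all iterates and all dual solutions are diagonal, and (5) coincides with (2).

We use the abbreviations

$$f_k=f(X^k),\qquad t_k=1+\sum_{j<k}\tau_j,\qquad \theta_k=\frac{t_{k+1}}{t_k},\qquad h_k=\frac{\tau_k}{t_{k+1}}=1-\frac1{\theta_k}.$$

Note that $t_k\to\infty$ and that $f_k$ is finite for $k\ge1$. For $z>0$, define the non-negative functions

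$$\kappa(z)=z+z^{-1}-2,\qquad \xi(z)=z-1-\log z.$$

Let $\rho_1\ge\dots\ge\rho_n>0$ be the eigenvalues of $X^kU^{k+1}$; we suppress their dependence on $k$. From (5),

$$\tau_k\langle S^k,X^{k+1}\rangle=\sum_i(1-\rho_i^{-1}),\qquad \tau_k\langle S^k,X^k-X^{k+1}\rangle=\sum_i\kappa(\rho_i).\tag{6}$$

Finally, if $X\succ0$ and $U=X^{-1}$, the Schur complement formulas give

$$X_B^{-1}=U_B-U_{BN}U_N^{-1}U_{NB}\preceq U_B,\qquad U_N^{-1}\preceq X_N,\tag{7}$$

$$\det X_B=\frac{\det U_N}{\det U},\qquad \det X_N=\frac{\det U_B}{\det U}.\tag{8}$$

## 3. Limiting behavior of the primal and averaged sequences

Assumptions (A1) and (A2) hold throughout this section.

### 3.1 A potential function

For $Z\in\mathcal X^*$ and $k\ge1$, define

$$V_k(Z)=t_k(f_k-\bar f)+\langle U^k,Z\rangle+\log\det X^k_B+\log\det(U^k_N/t_k).$$

To measure its decrease, put

$$\sigma_i=\begin{cases}\rho_i/\theta_k,&i\le r,\\ \rho_i,&i>r,\end{cases}\qquad\quad \delta_k=t_k(f_k-f_{k+1})-\frac1{\theta_k-1}\sum_i\kappa(\rho_i).$$

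We have $\delta_k\ge0$ by (6), the subgradient inequality and the identity $t_k/\tau_k=1/(\theta_k-1)$.

**Lemma 3.1.** *For all $Z\in\mathcal X^*$ and $k\ge1$, we have $V_k(Z)-V_{k+1}(Z)\ge R_k\ge0$, where*

$$R_k=\delta_k+\frac1{\theta_k-1}\sum_i\kappa(\sigma_i)+\sum_{i\le r}\xi(\sigma_i)+\sum_{i>r}\xi(\sigma_i^{-1}).$$

*Proof.* From step $k$ to step $k+1$, the first two terms of the potential change by

$$-t_k(f_k-f_{k+1})+\tau_k\big(f_{k+1}-\bar f+\langle S^k,Z\rangle\big).$$

Since $f_{k+1}-\bar f\le\langle S^k,X^{k+1}-Z\rangle$, relation (6) bounds this change by

$$-\delta_k+\sum_i\Big(1-\frac1{\rho_i}-\frac{\kappa(\rho_i)}{\theta_k-1}\Big).\tag{9}$$

By (8), the last two terms of the potential equal $2\log\det U_N^k-\log\det U^k-r\log t_k$. Apply the Courant–Fischer theorem to the quotient $y^{\mathrm T}U^{k+1}y/y^{\mathrm T}U^ky$. It shows that the $i$-th largest eigenvalue of $(U^k_N)^{-1}U^{k+1}_N$ is at most $\rho_i$. These two terms therefore change by at most

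$$2\sum_{i\le r}\log\rho_i-\sum_i\log\rho_i-r\log\theta_k=\sum_{i\le r}\log\sigma_i-\sum_{i>r}\log\sigma_i.\tag{10}$$

For $i\le r$, substituting $\rho_i=\theta_k\sigma_i$ gives the identity

$$\frac{\kappa(\rho_i)}{\theta_k-1}=\frac{\kappa(\sigma_i)}{\theta_k-1}+\sigma_i-\frac1{\rho_i}.\tag{11}$$

With (11), the sum of (9) and (10) is exactly $-R_k$. ∎

Let $e_k=\max_i|\sigma_i-1|$.

**Corollary 3.2.** *The following statements hold:*

(i) *$\{X^k_B\}$ and $\{U^k_N/t_k\}$ lie in compact sets of positive definite matrices;*

(ii) *$\{t_k(f_k-\bar f)\}$, $\{U^k_B\}$ and $\{t_kX^k_N\}$ are bounded;*

(iii) *$\sum_kR_k<\infty$, $e_k\to0$ and $\sum_ke_k^2/h_k<\infty$.*

*Proof.* Put $M^k=U_N^k/t_k$. By (4) and (7),

$$V_k(\hat X)\ge\big[\langle\hat S_N,(M^k)^{-1}\rangle+\log\det M^k\big]+\big[\langle\hat X_B,(X_B^k)^{-1}\rangle+\log\det X_B^k\big].$$

For $E\succ0$, the function $M\mapsto\langle E,M^{-1}\rangle+\log\det M$ is bounded below and has compact level sets in the positive definite cone. As $V_k(\hat X)\le V_1(\hat X)$, statement (i) follows.

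The logarithmic terms of $V_k(\hat X)$ are thus bounded. Its first two terms are non-negative, so they are bounded as well. Together with (4), this proves (ii).

Lemma 3.1 now gives $\sum_kR_k<\infty$. The terms involving $\xi$ force $e_k\to0$. Near $z=1$, each of $\kappa(z)$, $\xi(z)$ and $\xi(1/z)$ is at least $(z-1)^2/4$. Since $1+1/(\theta_k-1)=1/h_k$, we obtain $R_k\ge e_k^2/(4h_k)$ for large $k$. ∎

### 3.2 Local norms and objective values

Define the scaled multiplier and its norm by

$$Q^k=t_{k+1}(X^{k+1})^{1/2}S^k(X^{k+1})^{1/2},\qquad a_k=\|Q^k\|.$$

By (5), the eigenvalues of $Q^k$ are $q_i=(1-\rho_i^{-1})/h_k$.

In the classical proximal method the norms of the subgradients are non-increasing; see [15]. The first part of the next lemma is a substitute for that fact. We use the convention $1/0=+\infty$.

**Lemma 3.3.** *The sequence $\{t_{k+1}(1+1/a_k)\}$ is non-decreasing, and $\limsup_ka_k\le\sqrt r$.*

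*Proof.* Monotonicity of $\partial f$ gives

$$\langle S^k,X^k-X^{k+1}\rangle\le\langle S^{k-1},X^k-X^{k+1}\rangle.\tag{12}$$

We have $\kappa(\rho_i)=\rho_ih_k^2q_i^2$ and $\rho_i^{-1}=1-h_kq_i\le1+h_ka_k$. By (6), the left side of (12) is at least $h_k^2a_k^2/[\tau_k(1+h_ka_k)]$. The right side is

$$t_k^{-1}\big\langle Q^{k-1},\,I-(U^k)^{1/2}X^{k+1}(U^k)^{1/2}\big\rangle\le t_k^{-1}a_{k-1}h_ka_k,$$

because the second matrix has eigenvalues $h_kq_i$. If $a_k>0$, rearranging yields

$$\frac{t_k}{a_{k-1}}\le\frac{t_{k+1}}{a_k}+\tau_k.$$

This inequality is trivial if $a_k=0$. Adding $t_k$ to both sides proves the first statement.

For the second, observe that

$$q_i=1+\frac{1-\sigma_i^{-1}}{\theta_kh_k}\quad(i\le r),\qquad q_i=\frac{1-\sigma_i^{-1}}{h_k}\quad(i>r).$$

Hence $a_k\le\sqrt r+2\sqrt n\,e_k/h_k$ for large $k$.

Fix $\eta\in(0,1)$ and let $J_k=\{j\le k:t_{j+1}\ge(1-\eta)t_{k+1}\}$. Then $\min J_k\to\infty$, and for large $k$,

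$$\sum_{j\in J_k}h_j\ge t_{k+1}^{-1}\sum_{j\in J_k}\tau_j\ge\eta.$$

On the other hand, $\sum_{j\in J_k}h_j(e_j/h_j)^2\to0$ by Corollary 3.2(iii). We can therefore choose $j=j(k)\in J_k$ with $e_j/h_j\to0$, so that $a_j\le\sqrt r+o(1)$. The first statement gives

$$1+1/a_k\ge(1-\eta)(1+1/a_j).$$

Letting $k\to\infty$ and then $\eta\to0$ completes the proof. ∎

**Lemma 3.4.** $\limsup_kt_k(f_k-\bar f)\le r$.

*Proof.* For $i\le r$ we have $\sigma_i-1/\rho_i=h_k+O(e_k)$. Thus, by (11), there is a constant $C$ such that

$$t_k(f_k-f_{k+1})=\delta_k+\frac{\sum_i\kappa(\sigma_i)}{\theta_k-1}+\sum_{i\le r}\Big(\sigma_i-\frac1{\rho_i}\Big)\le R_k+rh_k+Ce_k.$$

Fix $\eta>0$. Using $Ce_k\le\eta h_k+C^2e_k^2/(\eta h_k)$ and $h_k/t_k=1/t_k-1/t_{k+1}$, we get

$$f_k-f_{k+1}\le(r+\eta)\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)+\frac{R_k'}{t_k},$$

where $\{R_k'\}$ is non-negative and summable. By Corollary 3.2(ii), $f_k\to\bar f$. Summing from $k$ onwards gives

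$$t_k(f_k-\bar f)\le r+\eta+\sum_{j\ge k}R_j',$$

and the result follows. ∎

### 3.3 Identification of the limits

By (5), $U^k/t_k$ is asymptotically the weighted average of the multipliers.

**Proposition 3.5.** *The analytic center $S^c$ exists, and*

$$U^k/t_k\to S^c,\qquad t_kX^k_N\to(S^c_N)^{-1},\qquad t_k(f_k-\bar f)\to r,\qquad U_B^k-(X_B^k)^{-1}\to0.$$

*Proof.* By Corollary 3.2, $\{U^k/t_k\}$ is bounded. It differs by $o(1)$ from the convex combination $(t_k-1)^{-1}\sum_{j<k}\tau_jS^j$. By Lemma 3.3,

$$f^*(S^j)=\langle S^j,X^{j+1}\rangle-f_{j+1}=\frac{\operatorname{tr}Q^j}{t_{j+1}}-f_{j+1}\to-\bar f.\tag{13}$$

As $f^*$ is convex and closed, every cluster point of $\{U^k/t_k\}$ belongs to $\mathcal S^*$.

Let $(\bar S,Y)$ be a cluster point of the bounded sequence $\{(U^k/t_k,\,t_kX^k_N)\}$. Then $\bar S_N\succ0$ by Corollary 3.2(i), and $Y\succeq\bar S_N^{-1}$ by (7). Relation (4) and Lemma 3.4 imply

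$$\langle S_N,Y\rangle\le r\qquad\text{for all }S\in\mathcal S^*.\tag{14}$$

The choice $S=\bar S$ gives $\langle\bar S_N,Y-\bar S_N^{-1}\rangle\le0$, whence $Y=\bar S_N^{-1}$. By (14) and concavity, for every $S\in\mathcal S^*$,

$$\log\det S_N\le\log\det\bar S_N+\langle\bar S_N^{-1},S_N\rangle-r\le\log\det\bar S_N.$$

So $\bar S=S^c$, which proves the first two limits.

The third limit follows from Lemma 3.4 and from $t_k(f_k-\bar f)\ge\langle S^c_N,t_kX^k_N\rangle\to r$.

For the last one, the eigenvalues of $X^k_BU^k_B$ are at least $1$ by (7). By (8), their product is $\det(X^k_NU^k_N)$, which tends to $1$. Hence they all tend to $1$, and Corollary 3.2(i) gives the claim. ∎

**Theorem 3.6.** *Under (A1) and (A2), the sequence $\{X^k\}$ converges to a solution $X^\infty$ with $X^\infty+S^c\succ0$. Moreover, $f(X^k)-\bar f=(r+o(1))/t_k$.*

*Proof.* By Corollary 3.2, $\{X^k\}$ is bounded, and its cluster points are solutions with a positive definite $B$ block. Let $Z$ and $Z'$ be two of them.

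The sequences $\{V_k(Z)\}$ and $\{V_k(Z')\}$ are monotone and bounded, so their difference $\langle U_B^k,Z_B-Z_B'\rangle$ converges. Evaluating its limit along the two subsequences with Proposition 3.5, we find

$$\langle Z_B^{-1}-(Z_B')^{-1},\,Z_B-Z_B'\rangle=0.$$

Strict convexity of $-\log\det$ gives $Z=Z'$. The rate was established in Proposition 3.5. ∎

## 4. The dual sequence

We can now prove the main result.

**Theorem 4.1.** *Let $f$ be closed, proper and convex, and assume (A1) and (A2). For every $X^0\succ0$ and every positive sequence $\{\lambda_k\}$ with $\sum_k\lambda_k^{-1}=+\infty$, the dual sequence in (5) satisfies*

$$\lim_{k\to\infty}S^k=S^c.$$

*Proof.* Write $U=U^{k+1}$ and $t=t_{k+1}$, and define

$$P^k=I-U^{1/2}X^\infty U^{1/2}.$$

The matrix $X^\infty$ vanishes outside its $B$ block, and $U_B\to(X^\infty_B)^{-1}$ by Proposition 3.5 and Theorem 3.6. Hence

$$\|P^k\|^2=n-2\operatorname{tr}(U_BX_B^\infty)+\operatorname{tr}\big((U_BX_B^\infty)^2\big)\to n-(n-r)=r.$$

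The subgradient inequality and Proposition 3.5 give

$$\langle Q^k,P^k\rangle=t\langle S^k,X^{k+1}-X^\infty\rangle\ge t(f_{k+1}-\bar f)\to r.$$

Combining these two facts with Lemma 3.3, we obtain

$$\limsup_k\|Q^k-P^k\|^2\le r-2r+r=0.$$

Since $U/t$ is bounded, it follows that

$$S^k=t^{-1}U^{1/2}Q^kU^{1/2}=U/t-UX^\infty U/t+o(1).$$

We know that $U/t\to S^c$, so it remains to show that $UX^\infty U/t\to0$. By (7) and Proposition 3.5, $U_{BN}U_N^{-1}U_{NB}\to0$. As $U_N=O(t)$, this gives $\|U_{BN}\|^2=o(t)$. Therefore

$$\|UX^\infty U\|\le\|X^\infty\|\big(\|U_B\|^2+\|U_{BN}\|^2\big)=o(t).\qquad∎$$

Strict complementarity is a generic property, so the theorem has the following consequence.

**Corollary 4.2.** *Let $f$ be closed, proper and convex and satisfy (A1). For Lebesgue-almost every $C\in\mathbb S^n$, if $f+\langle C,\cdot\rangle$ attains its minimum on the semidefinite cone, then the primal and dual proximal sequences for this objective converge to primal and dual solutions.*

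*Proof.* Drusvyatskiy and Lewis [17] proved the following: if $F$ is a proper convex function on a Euclidean space, then for almost every $C$, any minimizer $X$ of $F+\langle C,\cdot\rangle$ satisfies $-C\in\operatorname{ri}\partial F(X)$.

Apply this to the sum $F$ of $f$ and the indicator of the cone. By (A1), $\partial F(X)=\partial f(X)+\mathcal N(X)$, where $\mathcal N(X)$ is the normal cone. The relative interior of this sum is the sum of the relative interiors, and

$$\operatorname{ri}\mathcal N(X)=\{-S:S\succeq0,\ \langle S,X\rangle=0,\ S+X\succ0\}.$$

Hence (A2) holds for $f+\langle C,\cdot\rangle$. ∎

The same proof applies to problem (1), with perturbations $c\in\mathbb R^n$.

We turn to multiplier methods. Consider the program

$$\min\{g(y):G(y)\preceq0\},\tag{15}$$

where $g:\mathbb R^m\to\mathbb R$ is convex and $G:\mathbb R^m\to\mathbb S^n$ is convex for the order $\succeq$. Ordinary inequality constraints correspond to a diagonal $G$. Starting from any $U^0\succ0$, the logarithmic multiplier method is

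$$y^k\in\arg\min_y\big\{g(y)-\lambda_k\log\det\big(U^k-G(y)/\lambda_k\big)\big\},\qquad U^{k+1}=U^k-G(y^k)/\lambda_k.\tag{16}$$

The minimization is over those $y$ for which the matrix is positive definite. The parameter $\lambda_k$ may be kept constant.

**Corollary 4.3.** *Assume that the solution set $Y^*$ of (15) is non-empty and bounded. Assume also that some solution $\hat y$ has a Lagrange multiplier $\hat X\succeq0$ with $\hat X-G(\hat y)\succ0$, and that $\sum_k\lambda_k^{-1}=+\infty$. Then (16) is well defined, and:*

(i) *$g(y^k)$ converges to the optimal value, and $G(y^k)$ converges to a negative semidefinite matrix;*

(ii) *$\{y^k\}$ is bounded, and each of its cluster points maximizes $\det(-G(y)_N)$ over $Y^*$, where $N$ indexes the range of $G(\hat y)$;*

(iii) *$(U^k)^{-1}$ converges to a Lagrange multiplier.*

*In particular, $\{y^k\}$ converges if $G$ is injective on $Y^*$.*

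*Proof.* Let $\Phi(S)=\inf\{g(y):G(y)+S\preceq0\}$. The convex function $\max\{g-g(\hat y),\lambda_{\max}(G)\}$ has the non-empty bounded level set $Y^*$, so all its level sets are compact. It follows that $\Phi$ is closed, proper and convex, and that the infimum is attained on $\operatorname{dom}\Phi$. Put $f=\Phi^*$. This is the negative of the Lagrangian dual function.

The definition of a Lagrange multiplier gives $\Phi(S)\ge g(\hat y)+\langle\hat X,S\rangle$, with equality at $\hat S=-G(\hat y)$. Thus (A2) holds.

Suppose (A1) fails. By separation, there is a non-zero $D\succeq0$ with $\langle D,X\rangle\le0$ on $\operatorname{dom}f$. Then $\Phi(aD)\le\Phi(0)$ for all $a>0$. So for each $a>0$ some $y\in Y^*$ satisfies $G(y)\preceq-aD$, contradicting the compactness of $Y^*$.

Now let $(X^k,S^k)$ be generated by (5). Since $X^{k+1}\in\partial\Phi(S^k)$, the matrix $S^k$ is the unique minimizer of

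$$\Psi(S)=\Phi(S)-\lambda_k\log\det(U^k+S/\lambda_k).$$

At any $y$, the objective in (16) is at least $\Psi(-G(y))$. At a point attaining $\Phi(S^k)$, it is at most $\Psi(S^k)$. Hence (16) has minimizers, and they all satisfy $-G(y^k)=S^k$ and $g(y^k)=\Phi(S^k)$.

Statement (i) follows from Theorem 4.1 and (13), and statement (iii) from Theorem 3.6. By (i) and the compactness of the level sets above, $\{y^k\}$ is bounded and its cluster points lie in $Y^*$. They satisfy $-G(y)=S^c$. Since $-G(Y^*)\subseteq\mathcal S^*$, statement (ii) follows. ∎

## 5. Other barriers, and the role of strict complementarity

We return to problem (1) and iteration (2), with $\varphi(x)=\sum_j\phi(x_j)$. The following hypotheses are those of [1], up to an additive normalization of $\phi$.

**(H1)** $\phi$ is closed, strictly convex and twice continuously differentiable on $(0,\infty)$, and $\phi'(z)\to-\infty$ as $z\to0$.

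**(H2)** For some $\gamma\in(0,1)$, the quotient $-\phi'(z)/\phi''(z)^\gamma$ has a finite positive limit as $z\to0$.

**(H2′)** For every $\gamma\in(0,1)$, this quotient tends to $0$.

The entropy $z\log z$ satisfies (H2′). A *strictly complementary solution* of (1) is a pair $x^*,s^*\ge0$ with $s^*\in\partial f(x^*)$, $(x^*)^{\mathrm T}s^*=0$ and $x^*+s^*>0$.

**Theorem 5.1.** *Let $\phi$ satisfy (H1) and either (H2) or (H2′), and let $\lambda_k\equiv1$. There exist $n$, a Lipschitz convex function $f:\mathbb R^n\to\mathbb R$ and a point $x^0>0$ such that (1) has a solution, $\{x^k\}$ is bounded, and $\{s^k\}$ has a cluster point with a negative component. In addition, the following can be arranged.*

(i) *If $\gamma<1/2$ or (H2′) holds, then $n=2$ and there is a strictly complementary solution.*

(ii) *If $\gamma>1/2$, then $n=3$, there is a strictly complementary solution, and $\{x^k\}$ does not converge.*

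The first assertion includes the logarithm. Thus (A2) cannot be weakened to solvability in Theorem 4.1.

We prescribe the trajectory first and then build the objective, as in the construction of a convex function from a cyclically monotone relation [16, Section 24]. Oscillating central paths were constructed in a similar spirit by Gilbert, Gonzaga and Karas [18] and by Bolte and Pauwels [19].

Let $\chi$ be the inverse function of $-\phi'$, and let $\omega(u)=-\chi'(u)=1/\phi''(\chi(u))$. Below, $c$ and $C$ denote positive constants which depend only on $\phi$ and on fixed exponents. Under (H2), there is $\bar u\ge1$ such that

$$cu^{-p}\le\omega(u)\le Cu^{-p}\qquad(u\ge\bar u),\qquad p=1/\gamma.\tag{17}$$

Under (H2′), the upper bound holds with $p=3$.

Take integers $b_0<b_1<\cdots$ and a bounded sequence $\{w^m\}\subset\mathbb R^n$. We call $I_m=[b_m,b_{m+1}]$ the $m$-th *block*. Let $u:[b_0,\infty)\to[\bar u,\infty)^n$ be continuous, with slope $w^m$ on $I_m$. Put $x_j(t)=\chi(u_j(t))$ and $v=-\dot x$, so that $v_j=\omega(u_j)w_j^m$ in the interior of $I_m$.

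**Lemma 5.2.** *Suppose that*

$$v(t)^{\mathrm T}(w^m-w^l)\ge0\qquad(t\in\operatorname{int}I_m,\ l>m),\tag{18}$$

$$(w^{l-1}-w^l)^{\mathrm T}\big(x(b_l)-x(t)\big)\ge0\qquad(l\ge1,\ t\ge b_l).\tag{19}$$

*Then there is a Lipschitz convex function $f$ such that $w^m\in\partial f(x(t))$ for all $t\in I_m$. For this function, iteration (2) with $\lambda_k\equiv1$ and $x^0=x(b_0)$ gives $x^k=x(b_0+k)$. Moreover, $s^k=w^m$ whenever $b_m\le b_0+k<b_{m+1}$.*

*Proof.* Choose affine functions $\ell_m$ with gradients $w^m$ such that $\ell_{m-1}$ and $\ell_m$ agree at $x(b_m)$. Then $F(t)=\ell_m(x(t))$, for $t\in I_m$, defines a continuous function.

By (18), the function $F(t)-\ell_l(x(t))$ is non-increasing on $[b_0,b_l]$. It vanishes at $b_l$, so it is non-negative on that interval. By (19), $\ell_{l-1}(x(t))\le\ell_l(x(t))$ for $t\ge b_l$. Together these facts show that $\ell_l(x(t))\le\ell_m(x(t))$ for all $l$ when $t\in I_m$.

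Hence $f=\sup_l\ell_l$ agrees with $\ell_m$ on $x(I_m)$. It is finite and Lipschitz because the slopes are bounded. The last assertions follow from the optimality condition for (2), whose solution is unique. ∎

*Proof of Theorem 5.1.* We begin with (i). In this case the upper bound in (17) holds with $p>2$. Fix $\beta\in(1,p/2)$ and a large integer $T\ge\bar u^2$, and set

$$b_m=2^mT,\qquad u(b_0)=(\bar u,T),\qquad w_1^m=b_m^{-\beta},\qquad w_2^m=\begin{cases}5,&m\text{ even},\\-1,&m\text{ odd}.\end{cases}$$

Then $u_2(b_m)=b_m$ for even $m$, and $u_2(b_m)=3b_m$ for odd $m$. Thus $u_2(t)\ge t$ and $|v_2(t)|\le Ct^{-p}$. Since $\beta>1$, the function $u_1$ increases and stays in $[\bar u,\bar u+C]$. So $v_1(t)\ge ct^{-\beta}$.

For $t\in\operatorname{int}I_m$, $i\le m$ and $l>i$, we have $w_1^i-w_1^l\ge ct^{-\beta}$. Therefore

$$v(t)^{\mathrm T}(w^i-w^l)\ge ct^{-2\beta}-Ct^{-p},\tag{20}$$

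which is positive if $T$ is large enough. The choice $i=m$ gives (18). The choice $i=l-1$ gives (19) after integration.

The trajectory converges to a point $x^*=(x_1^*,0)$ with $x_1^*>0$. As $\partial f$ has a closed graph, $(0,5)\in\partial f(x^*)$, and we have a strictly complementary solution. The point $(0,-1)$ is a cluster point of $\{s^k\}$.

Next let $\gamma=1/2$, so that $p=2$. Use the same construction with $\beta=1/2$ and $u_1(b_0)=\sqrt T$, and replace the first coordinate by $M$ identical copies. Each copy satisfies $u_1(t)\le3\sqrt t$, hence $v_1(t)\ge ct^{-3/2}$. The right side of (20) becomes $(cM-C)t^{-2}$, which is positive for large $M$.

Now $x(t)\to0$ and $(0,\dots,0,5)\in\partial f(0)$, so $0$ solves (1). The point $(0,\dots,0,-1)$ is a cluster point of $\{s^k\}$.

The case $\gamma>1/2$ is proved in the Appendix. ∎

## 6. Final remarks

Within the classes (H2) and (H2′), only $\gamma=1/2$ is compatible with dual convergence on all strictly complementary convex problems, and the logarithm has this property. We have not decided whether every barrier with $\gamma=1/2$ has it, since identity (11) is specific to the logarithm. Our results also assume that the subproblems are solved exactly.

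A separate conjecture in [1] is that (H1) and (H2′) imply linear primal convergence in linear programming. It fails in that generality. Take $\phi'(z)=\log z+(\log z)^3$. Then $\phi''(z)=(1+3(\log z)^2)/z$, and both hypotheses hold. For the problem $\min\{x_1+x_2:x_1=x_2,\ x\ge0\}$, with $\lambda_k\equiv1$ and $x^0=(1,1)$, we get $-\phi'(x_1^k)=k$. Hence $x_1^k=\exp(-(1+o(1))k^{1/3})$, which is not a linear rate.

## References

[1] Cruz Neto, J.X., Ferreira, O.P., Iusem, A.N. and Monteiro, R.D.C., 2007, Dual convergence of the proximal point method with Bregman distances for linear programming. *Optimization Methods and Software*, **22**, 339–360.

[2] Censor, Y. and Zenios, S.A., 1992, Proximal minimization algorithm with D-functions. *Journal of Optimization Theory and Applications*, **73**, 451–464.

[3] Chen, G. and Teboulle, M., 1993, Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, **3**, 538–543.

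[4] Eckstein, J., 1993, Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Mathematics of Operations Research*, **18**, 202–226.

[5] Kiwiel, K.C., 1997, Proximal minimization methods with generalized Bregman functions. *SIAM Journal on Control and Optimization*, **35**, 1142–1168.

[6] Tseng, P. and Bertsekas, D.P., 1993, On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming*, **60**, 1–19.

[7] Polyak, R. and Teboulle, M., 1997, Nonlinear rescaling and proximal-like methods in convex optimization. *Mathematical Programming*, **76**, 265–284.

[8] Iusem, A.N. and Monteiro, R.D.C., 2000, On dual convergence of the generalized proximal point method with Bregman distances. *Mathematics of Operations Research*, **25**, 606–624.

[9] Auslender, A. and Teboulle, M., 2006, Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, **16**, 697–725.

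[10] De Marchi, A., Malitsky, Y. and Taylor, A.B., 2026, Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834.

[11] Laude, E., 2026, All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710.

[12] Chen, H., Fan, J. and So, A.M.-C., 2026, A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.

[13] McLinden, L., 1980, An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem. *Pacific Journal of Mathematics*, **88**, 101–161.

[14] Monteiro, R.D.C. and Zhou, F., 1998, On the existence and convergence of the central path for convex programming and some duality results. *Computational Optimization and Applications*, **10**, 51–77.

[15] Güler, O., 1991, On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, **29**, 403–419.

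[16] Rockafellar, R.T., 1970, *Convex Analysis* (Princeton: Princeton University Press).

[17] Drusvyatskiy, D. and Lewis, A.S., 2011, Generic nondegeneracy in convex optimization. *Proceedings of the American Mathematical Society*, **139**, 2519–2527.

[18] Gilbert, J.C., Gonzaga, C.C. and Karas, E., 2005, Examples of ill-behaved central paths in convex optimization. *Mathematical Programming*, **103**, 63–94.

[19] Bolte, J. and Pauwels, E., 2022, Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, **195**, 553–603.

## Appendix A

*Proof of Theorem 5.1(ii).* Here (17) holds with $1<p<2$. Fix $\beta$ such that

$$p-1<\beta<p/2.$$

*The construction.* Take an integer $b_0\ge\bar u+6$ and put $u(b_0)=(\bar u,b_0,b_0)$. The slopes are

$$w^m=\big(w_1^m,\ 1+2^{-m}+\zeta_m,\ 1+2^{-m}-\zeta_m\big).$$

The blocks come in groups of four. Group $i\ge0$ is determined by an integer $L_i$ and by $\varepsilon_i=L_i^{-\beta}$, as follows.

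| $m$ | length of $I_m$ | $w_1^m$ | $\zeta_m$ |
|---|---|---|---|
| $4i$ | $L_i+1$ | $3\varepsilon_i$ | $0$ |
| $4i+1$ | $L_i$ | $-3\varepsilon_i$ | $0$ |
| $4i+2$ | $1$ | $-2\varepsilon_i$ | $3$ |
| $4i+3$ | $1$ | $-\varepsilon_i$ | $-3$ |

We call the first two blocks of a group *long* and the last two *short*. The integers $L_i$ are chosen recursively so that $L_i\ge b_{4i}+3$ and, for $i\ge1$, $6\varepsilon_i\le L_{i-1}^{-2}$. We also take $L_i$ large enough, in terms of $i$, for the strict inequalities below to hold. The constants $c$ and $C$ do not depend on these choices.

The following facts are immediate from the table.

- We have $u_1\ge\bar u$, with equality at each $b_{4i}$. On short blocks, $u_1\le\bar u+3$.
- We have $\max\{\bar u,t/2\}\le u_j(t)\le3t$ for $j=2,3$, and $|u_2-u_3|\le6$.
- On long blocks, $u_2=u_3$ and $v_2=v_3\ge ct^{-p}$.

*Verification of (18).* The sequence $\{|w_1^m|\}$ is non-increasing. So the first coordinate contributes

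$$\omega(u_1)\,w_1^m(w_1^m-w_1^l)\ge0.$$

On a long block, the other two coordinates contribute $2v_2(2^{-m}-2^{-l})>0$.

On a short block of group $i$, we have $|w_1^l|\le|w_1^m|/2$ and $t\ge L_i$. The left side of (18) is then at least $cL_i^{-2\beta}-CL_i^{-p}$. This is positive because $2\beta<p$.

*Verification of (19).* Fix $l\in\{4i+1,\dots,4i+4\}$, and write $L=L_i$ and $\varepsilon=\varepsilon_i$. Then $L\le b_l\le3L$. Let $H(t)$ be the left side of (19), so that $H(b_l)=0$ and $\dot H=(w^{l-1}-w^l)^{\mathrm T}v$.

We first show that $H$ increases on $J=[b_l,b_l+L/2]$. This interval contains a short block only if $l=4i+2$ or $l=4i+3$. On such a block, $w_1^{l-1}-w_1^l=-\varepsilon$ and $v_1\le-c\varepsilon$. Hence

$$\dot H\ge c\varepsilon^2-CL^{-p}>0.$$

On the part of $J$ that lies in a long block,

$$\dot H\ge c\,2^{-l}L^{-p}-6\varepsilon|v_1|.\tag{21}$$

If $l=4i+1$, then $u_1\ge\varepsilon L$ on $J$, so $\varepsilon|v_1|\le C\varepsilon^{2-p}L^{-p}$. Otherwise the long block is $I_{4i+4}$, and $\varepsilon|v_1|\le C\varepsilon_{i+1}\le CL^{-2}$. Since $p<2$, the right side of (21) is positive in both cases when $L$ is large.

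Now let $t\ge b_l+L/2$. For $j=2,3$ we have $u_j(b_l)\le9L$ and $u_j(t)\ge u_j(b_l)+L/2-6$. By (17),

$$x_j(b_l)-x_j(t)\ge cL^{1-p}.$$

Moreover, $|x_2-x_3|\le CL^{-p}$ on $[b_l,\infty)$, and $0<x_1\le\chi(\bar u)$. Therefore

$$H(t)\ge c\,2^{-l}L^{1-p}-CL^{-p}-CL^{-\beta}>0,$$

because $\beta>p-1$. This proves (19), and Lemma 5.2 applies.

*Conclusion.* As $i\to\infty$,

$$x(b_{4i})\to x^*=(\chi(\bar u),0,0),\qquad w^{4i}\to s^*=(0,1,1).$$

Thus $s^*\in\partial f(x^*)$, and $(x^*,s^*)$ is a strictly complementary solution.

Since $w^{4i+2}\to(0,4,-2)$, the dual sequence has a cluster point with a negative component. Finally, $u_1(b_{4i+1})\ge3L_i^{1-\beta}\to\infty$, so $x(b_{4i+1})\to0\ne x^*$. The primal sequence is therefore bounded but not convergent. ∎
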